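# Metamodeling at the Canonical Monte Carlo Rate for Sample Paths of Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulation metamodel approximates the expected output of a stochastic simulation as a function of its input parameters. Multi-level Monte Carlo (MLMC) reduces the cost of building one, but its guarantees for this problem rely on smooth sample paths and deteriorate as parameters are added. We replace smoothness by a combinatorial condition. Suppose that the output lies in $[0,1]$ and that the sample paths under common random numbers belong to a known class of pseudo-dimension $v$. We construct an unbiased metamodel whose mean integrated squared error is at most $\epsilon^2$, at an expected cost of $\mathcal O(v^2\epsilon^{-2})$ simulation runs. The paths may be discontinuous, and the constant does not depend on the number of parameters. Only runs are counted, not the computation between them. The order $v^2\epsilon^{-2}$ is optimal in the worst case once $\epsilon$ is small in terms of $v$. For a class of zero-one sample paths, finite Vapnik–Chervonenkis (VC) dimension is necessary and sufficient for the rate $\epsilon^{-2}$ to hold under every weighting of the parameter domain. Designs fixed in advance lose a factor of order at least $\log^2(1/\epsilon)$, even when $v=1$.

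## 1 Introduction

Estimating one expectation by simulation, to mean squared error $\epsilon^2$, takes $\mathcal O(\epsilon^{-2})$ runs. Stochastic simulation metamodeling asks for a whole function, the response surface $\mu(\theta)=\mathbb E[Y(\theta)]$. Rosenbaum and Staum (2017) call this problem *easy* if the same rate suffices to make the mean integrated squared error (MISE) at most $\epsilon^2$. Building on Heinrich (2001) and Giles (2008), they analyze MLMC for sample paths $\theta\mapsto Y(\theta,\omega)$ that are Lipschitz continuous. With $d$ parameters and grid designs, their cost bound is $\mathcal O(\epsilon^{-2})$ for $d=1$, $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ for $d=2$, and $\mathcal O(\epsilon^{-d})$ for $d>2$. Most models in operations research have more than one parameter, and many have discontinuous paths, because a small change of input can reorder events. Rosenbaum and Staum list discontinuous output, designs adapted to each realization, and the removal of bias as directions for future work.

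This article shows that a broad family of models is easy in every dimension, with or without discontinuities. A sample path is usually the result of a finite computation, and functions computed by programs of bounded length form a class of finite pseudo-dimension, the real-valued version of VC dimension. We prove that this property is enough.

Our first contribution is a procedure for output in $[0,1]$ whose paths lie in a known class of pseudo-dimension $v$. From one random number stream, it makes $\mathcal O(v)$ runs on average and returns an unbiased estimator of the entire sample path, with integrated variance $\mathcal O(v)$. Averaging attains MISE $\epsilon^2$ at cost $\mathcal O(v^2\epsilon^{-2})$ (Theorem 1). Given nested classes, the procedure adapts to the unknown complexity of each path, and $v$ is replaced by its mean. Unbounded output is allowed under a moment condition (Corollary 1). One consequence is that a single procedure, which never sees the simulation code, attains the rate $\epsilon^{-2}$ for all models with output in $[0,1]$ whose paths are computed by programs with lengths of finite fourth moment (Corollary 2). The permitted instructions are arithmetic, comparison and the exponential function.

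Our second contribution is to show that little can be improved. For zero-one output, infinite VC dimension allows arbitrarily slow convergence under a suitable weighting of the domain (Theorem 2). Designs fixed in advance cannot attain the rate $\epsilon^{-2}$, even for threshold functions on an interval (Proposition 4). The factor $v^2$ is necessary for small $\epsilon$, and we determine the worst-case cost for all $v$ and all $\epsilon\le1/100$ to within a factor of order $\log\log(1/\epsilon)$ (Theorem 3).

These results have two limits. First, as in the theory of parametric integration, cost is the number of simulation runs. We do not bound the work needed to choose design points, and our constants are large. Second, our assumption is an alternative to Lipschitz continuity and does not include it, since the class of all Lipschitz functions has infinite pseudo-dimension.

Section 2 explains the ideas. Section 3 gives the framework, the procedure and its analysis. Section 4 treats optimality, Section 5 gives examples, and Section 6 lists open questions. Appendix A proves Theorem 3, and Appendix B discusses earlier work and the sources of our techniques.

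## 2 Multi-Level Metamodeling with Adaptive Levels

### 2.1 Motivation

Consider zero-one output. Once the random numbers are fixed, the sample path is a deterministic function $f$ that can be observed without noise. Suppose that it belongs to a class of VC dimension $v$. Run it at $N$ random design points and fit any member of the class to the results. The expected integrated squared error of the fit is $\mathcal O((v/N)\log(eN/v))$, whatever the dimension of the domain.

Up to the logarithm, doubling the design halves the variance of a refinement. This is the critical case of MLMC, in which all levels contribute equally to the cost. Using such fits with $N=v2^\ell$ at level $\ell$ already gives cost $\mathcal O(v\epsilon^{-2}\log^3(1/\epsilon))$ by the usual allocation of replications. But the number of levels grows as $\epsilon\to0$. To attain the rate $\epsilon^{-2}$, or to remove the bias at finite cost and variance, we need a different kind of level.

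### 2.2 Levels Determined by Counterexamples

Let $h_0,h_1,\dots$ be approximations to $f$. Let $W_0=1,W_1,\dots$ be random weights that eventually vanish. Randomized MLMC (McLeish, 2011; Rhee and Glynn, 2015) uses estimators of the form

$$Z^\circ=h_0+\sum_{\ell\ge1}W_\ell\,(h_\ell-h_{\ell-1})=\sum_{\ell\ge0}(W_\ell-W_{\ell+1})\,h_\ell. \tag{1}$$

We advance a level when we find a *counterexample*, a point at which $h_\ell\neq f$. Counterexamples may be very rare. Even so, the search can be randomized so that each level adds only a constant to the expected cost and to the variance (Lemma 3).

It remains to bound the number of levels. The number of counterexamples needed to identify $f$ can be infinite, even for thresholds on a line. We therefore let each approximation leave a small region, its *container*, undecided. Starting from a moderately accurate fit, fewer than $2v$ counterexamples can occur outside the successive containers (Lemma 2). Inside each container we solve the same problem recursively. The containers are small enough that the recursion is a subcritical branching process.

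## 3 Theoretical Analysis

Throughout, $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$. Logarithms are natural unless a base is shown.

### 3.1 Stochastic Simulation Metamodeling

The domain $\Theta$ is a standard Borel space with a known probability measure $\nu$. The output is a measurable function $Y:\Theta\times\Omega\to\mathbb R$, the scenario $\omega\in\Omega$ is random, and $\mu(\theta)=\mathbb E[Y(\theta,\omega)]$. The error of a metamodel $\hat\mu$ is

$$\mathrm{MISE}=\mathbb E\|\hat\mu-\mu\|_\nu^2,$$

where $\|\cdot\|_\nu$ is the norm of $L_2(\nu)$. Unbiasedness is understood in $L_2(\nu)$.

Let $\omega^1,\omega^2,\dots$ be independent scenarios. A *run* specifies a design point $\theta$ and an index $j$, and returns $Y(\theta,\omega^j)$. Reusing an index means using common random numbers. A *procedure* may randomize, and may choose each run in the light of earlier outputs. It learns about the model only through these outputs. Its *cost* is the expected number of runs.

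### 3.2 Simulation Output

A class of zero-one functions *shatters* a finite set if it realizes every zero-one pattern on that set. Its VC dimension is the supremum of the sizes of shattered sets. If this is at most $v$, then the class realizes at most $(en/v)^v$ patterns on $n\ge v$ points, by Sauer's lemma.

The *pseudo-dimension* of a class $\mathcal F$ of real functions is the VC dimension of the functions $(\theta,t)\mapsto 1\{y(\theta)>t\}$, $y\in\mathcal F$. It equals the VC dimension for zero-one classes. It does not increase under negation or under composition with a nondecreasing function. See Anthony and Bartlett (1999) for background.

**Assumption 1** The output takes values in $[0,1]$.

**Assumption 2** There are known classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, where $\mathcal F_v$ has pseudo-dimension at most $v$. There is a positive integer random variable $v(\omega)$ such that $Y(\cdot,\omega)\in\mathcal F_{v(\omega)}$ and $\bar v=\mathbb E[v(\omega)]<\infty$.

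The procedure is not told $v(\omega)$. A single class of pseudo-dimension $v$ is the special case in which the classes before the $v$th are empty.

**Remark 1** We assume throughout that each class is indexed by a standard Borel space, with jointly Borel evaluation. The existence conditions used below then define analytic sets, and the choices can be made by measurable selection. All resulting objects are universally measurable.

Under Assumption 1, let $\mathcal X=\Theta\times[0,1]$, let $P_0$ be the product of $\nu$ and Lebesgue measure, and fix a scenario. Put

$$f(\theta,t)=1\{Y(\theta,\omega)>t\}.$$

One run evaluates $f$ at one point. The function $f$ lies in the class $\mathcal C_{v(\omega)}$, where $\mathcal C_v$ consists of the corresponding indicators for $\mathcal F_v$ and has VC dimension at most $v$. Integration over $t$ is a linear contraction from $L_2(P_0)$ to $L_2(\nu)$, and it maps $f$ to $Y(\cdot,\omega)$. It therefore suffices to estimate $f$.

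### 3.3 Fits, Containers, and Weights

Let $P$ be any probability measure on $\mathcal X$. To *fit* $\mathcal C_v$ to $n$ points, draw them independently from $P$ and evaluate $f$ at each. Return the zero function if all values are zero or if no member of $\mathcal C_v$ agrees with them. Otherwise return a member that agrees with them.

**Lemma 1** (Blumer et al., 1989) If $f\in\mathcal C_v$, $n\ge v$ and $0<\beta<1$, then with probability at least $1-\beta$ the fit $g$ satisfies

$$P(g\ne f)\lesssim \frac{v\log(en/v)+\log(1/\beta)}{n}.$$

Consequently, $\mathbb E[P(g\neq f)]\lesssim (v/n)\log(en/v)$.

Our convention adds one function to the class, which affects only the constant.

**Lemma 2** Let $0<a\le1$. Let $\mathcal D$ be a family of sets of VC dimension at most $v$, each of measure at most $a^2/100$. To every list $s$ of fewer than $2v$ points one can assign a set $A(s)$, with $P(A(s))\le a$, so that the following holds. No member of $\mathcal D$ contains points $x_1,\dots,x_{2v}$ such that

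$$x_{i+1}\notin A(x_1,\dots,x_i)\qquad\text{for } i=0,\dots,2v-1.$$

*Proof.* For a list $s$ of $i\le2v$ points, draw $2v-i$ further points independently from $P$. Let $\rho(s)$ be the probability that some member of $\mathcal D$ contains both $s$ and these points. For $i<2v$ we have $\rho(s)=\int\rho(s,x)\,\mathrm dP(x)$. Define

$$A(s)=\{x:\rho(s,x)>\rho(s)/a\}.$$

Markov's inequality gives $P(A(s))\le a$, and the set is null if $\rho(s)=0$. A list as in the statement would satisfy $1=\rho(x_1,\dots,x_{2v})\le a^{-2v}\rho(\varnothing)$. It suffices to prove that $\rho(\varnothing)<a^{2v}$.

Put $\eta=a^2/100$ and draw $n=2v+\lfloor v/\eta\rfloor\ge v/\eta$ points. If some member of $\mathcal D$ contains the first $2v$, select one without looking at the others. The expected number of the other points that it contains is at most $v$. With conditional probability at least $1/2$, it therefore contains at most $4v$ points in all.

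The family $\mathcal D$ cuts out at most $(en/v)^v$ subsets of the $n$ indices. A uniformly random set of $2v$ indices lies inside a given subset of size at most $4v$ with probability at most $(4v/n)^{2v}$. By exchangeability,

$$\rho(\varnothing)\le 2\Big(\frac{en}{v}\Big)^v\Big(\frac{4v}{n}\Big)^{2v}\le2(16e\eta)^v<(100\eta)^v=a^{2v}.\qquad\square$$

Next, let $S$ be a set whose membership can be tested with one run, and let $W$ be a positive integer. A *search of $S$ with weight $W$* proceeds as follows. Test a batch of $W$ independent points from $P$. If none lies in $S$, put $W'=0$. Otherwise record the first that does, and test fresh batches of $W$ points until one of them meets $S$. Put $W'=GW$, where $G$ is the number of fresh batches.

**Lemma 3** Let $\delta=P(S)$. The search costs at most $2W$. If $\delta=0$, then $W'=0$ almost surely. If $\delta>0$, then $\mathbb E[W']=W$ and $\delta\operatorname{Var}[W']\le2W$.

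*Proof.* The case $\delta=0$ is immediate. Otherwise a batch meets $S$ with probability $p=1-(1-\delta)^W>0$. The geometric variable $G$ has mean $1/p$ and second moment $(2-p)/p^2$. Hence the cost is $W+pW/p=2W$, the mean of $W'$ is $W$, and $\operatorname{Var}[W']=2W^2(1-p)/p$. Finally, for $\delta<1$, we have $p/(1-p)=(1-\delta)^{-W}-1\ge W\delta$. For $\delta=1$ the variance is zero. $\square$

### 3.4 The Procedure

A *call* has two arguments, a probability measure $P$ and an integer $u\ge u_0$, where $u_0$ is a large absolute constant. It uses

$$v=u^2,\qquad a=u^{-6}.$$

At each level $\ell$ it produces a zero-one function $g_\ell$, a set $A_\ell$ and the next weight $W_{\ell+1}$. It starts with $W_0=1$ and stops creating levels when a weight is zero; all later weights are then zero. To *defer* at level $\ell$ is to set $g_\ell=0$, $A_\ell=\mathcal X$ and $W_{\ell+1}=0$. All draws use fresh randomness, but all runs use the same scenario.

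1. **Fitting Levels** For $\ell=0,\dots,12$, obtain $g_\ell$ by fitting $\mathcal C_v$ to $vu^\ell$ points. Test it at $\lfloor u^{\ell-1}\rfloor$ further points from $P$, and defer if it makes an error. Otherwise put $A_\ell=\varnothing$, and let $W_{\ell+1}$ be $uW_\ell$ with probability $1/u$ and zero with probability $1-1/u$.

2. **Containers** On reaching level 13, obtain $g$ by fitting $\mathcal C_v$ to $vu^{13}$ points. Let $\mathcal D$ consist of those sets $\{c\neq g\}$, $c\in\mathcal C_v$, that have measure at most $a^2/100$. Symmetric difference with a fixed set preserves VC dimension, so Lemma 2 supplies containers $A(s)$.

3. **Search Levels** At level $\ell=13+i$, for $i=0,\dots,2v-1$, put $g_\ell=g$ and $A_\ell=A(x_1,\dots,x_i)$. Search $\{f\ne g\}\setminus A_\ell$ with weight $W_\ell$. Let $W_{\ell+1}$ be the resulting weight and $x_{i+1}$ the recorded point, if there is one. On reaching level $13+2v$, defer.

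4. **Recursion** Put $\Delta_\ell=W_\ell-W_{\ell+1}$ and $a_\ell=P(A_\ell)$. For each level with $a_\ell>0$, draw an independent Poisson variable $N_\ell$ with mean $|\Delta_\ell|\sqrt{a_\ell}$. Make $N_\ell$ independent calls with arguments $P(\cdot\mid A_\ell)$ and $2u$, and denote their outputs by $Z_{\ell j}$.

5. **Output** Return

$$Z=\sum_\ell\Delta_\ell\,g_\ell1_{A_\ell^c}+\sum_{\ell:\,a_\ell>0}\frac{\operatorname{sign}(\Delta_\ell)}{\sqrt{a_\ell}}\,1_{A_\ell}\sum_{j=1}^{N_\ell}Z_{\ell j}. \tag{2}$$

The estimator of $f$ is the output of one call with arguments $P_0$ and $u_0$.

### 3.5 Bias and Variance

We first analyze one call, supposing that $f$ is known inside the sets $A_\ell$. Put $h_\ell=g_\ell1_{A_\ell^c}+f1_{A_\ell}$ and define $Z^\circ$ by Equation (1). The next result does not require $f\in\mathcal C_v$ except in its last assertion. This is what allows the procedure to adapt to an unknown complexity.

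**Proposition 1** If $u_0$ is large enough, the following hold for every $P$, every $u\ge u_0$ and every zero-one function $f$.

(a) Steps 1–3 cost at most $19v$.

(b) $\mathbb E[Z^\circ]=f$ and $\mathbb E\|Z^\circ-f\|_P^2\le17v$.

(c) The expected number of calls made directly in Step 4 is at most $1+4/u$. It is at most $1/8$ if $f\in\mathcal C_v$.

*Proof.* Let $\mathcal G_\ell$ be the information available once $g_\ell$ and $A_\ell$ are determined, before the draw or search that produces $W_{\ell+1}$. By construction and Lemma 3,

$$\mathbb E[W_{\ell+1}\mid\mathcal G_\ell]\le W_\ell\,1\{\text{level }\ell\text{ does not defer}\}. \tag{3}$$

In particular $\mathbb E[W_\ell]\le1$. A level $\ell\le13$ is reached with probability at most $u^{-\ell}$, and then $W_\ell=u^\ell$.

(a) Each fitting level costs at most $v+1$, and Step 2 costs at most $v$. By Lemma 3, each of the $2v$ searches costs at most $2\mathbb E[W_\ell]\le2$. The total is at most $18v+13\le 19v$.

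(b) Since $\sum_\ell\Delta_\ell=1$,

$$Z^\circ-f=\sum_\ell\xi_\ell,\qquad \xi_\ell=\Delta_\ell(h_\ell-f).$$

Put $\delta_\ell=P(h_\ell\ne f)=\|h_\ell-f\|_P^2$. If $\delta_\ell=0$, as it is at a deferring level, then $\xi_\ell=0$. If $\delta_\ell>0$, then $\mathbb E[\Delta_\ell\mid\mathcal G_\ell]=0$. Thus the $\xi_\ell$ are martingale differences, and their second moments add.

At a search level, Lemma 3 gives $\mathbb E\|\xi_\ell\|_P^2\le2\mathbb E[W_\ell]\le2$. At a fitting level, a function with error $\delta$ passes a test at $m=\lfloor u^{\ell-1}\rfloor$ points with probability $(1-\delta)^m$. Moreover, $\delta(1-\delta)^m\le1/(m+1)\le u^{1-\ell}$. The conditional variance of $W_{\ell+1}$ after a passed test is at most $u^{2\ell+1}$. Hence

$$\mathbb E\|\xi_\ell\|_P^2\le u^{-\ell}\cdot u^{1-\ell}\cdot u^{2\ell+1}=v.$$

The sum over all levels is at most $13v+4v$.

(c) The expected number of calls is $\sum_\ell\mathbb E[|\Delta_\ell|\sqrt{a_\ell}]$. Since $\mathbb E|\Delta_\ell|\le2$, the $2v$ searches contribute at most $4v\sqrt a=4/u$. The remaining contribution is

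$$\gamma=\sum_\ell\mathbb E[W_\ell\,1\{\text{level }\ell\text{ defers}\}].$$

Summing (3) gives $\gamma\le1$.

Now let $f\in\mathcal C_v$. By Lemma 1, a fitting level that is reached defers with probability $\lesssim u^{\ell-1}\cdot u^{-\ell}\log u$. If $P(f\ne g)\le a^2/100$, then $\{f\ne g\}\in\mathcal D$, and Lemma 2 shows that level $13+2v$ is not reached. By Lemma 1 and Markov's inequality, the complementary event has conditional probability $\lesssim u^{12}\cdot u^{-13}\log u$, given that level 13 is reached. Using (3) from level 13 onward, we conclude that $\gamma\lesssim(\log u)/u$. For large $u_0$ this gives $4/u+\gamma\le1/8$. $\square$

**Proposition 2** If $f\in\mathcal C_w$, then a call with arguments $P_0$ and $u_0$ terminates almost surely. Its total cost is $\lesssim w$, and its output satisfies $\mathbb E[Z]=f$ and $\mathbb E\|Z\|_{P_0}^2\lesssim w$.

*Proof.* Calls at depth $k$ of the recursion use $u_k=2^ku_0$ and $v_k=4^ku_0^2$. Let $k^*$ be the least $k$ with $v_k\ge w$, so that $v_{k^*}\lesssim w$. Put

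$$\beta_k=\begin{cases}1+4/u_k,&k<k^*,\\ 1/8,&k\ge k^*,\end{cases}\qquad \Gamma_k=\prod_{i<k}\beta_i.$$

Then $\Gamma_k\le e^{8/u_0}\le2$ for every $k$, and $\Gamma_kv_k$ halves at each step beyond $k^*$. Therefore

$$\sum_{k\ge0}\Gamma_kv_k\le5v_{k^*}\lesssim w. \tag{4}$$

By Proposition 1(c), which is uniform in $P$, the expected number of calls at depth $k$ is at most $\Gamma_k$. So the recursion is almost surely finite. Proposition 1(a) and (4) bound its cost.

For the moments, replace the output of every call at depth $r$ by $f$, and denote the resulting estimator by $Z^{(r)}$. Suppose that calls at depth $k+1$ have mean $f$ and second moment at most $S_{k+1}$, in the norms of their own measures. Condition on Steps 1–3 of a call at depth $k$. The $\ell$th term of the second sum in (2) is a compound Poisson variable. Its mean is $\Delta_\ell f1_{A_\ell}$, and its integrated variance is

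$$|\Delta_\ell|\sqrt{a_\ell}\cdot a_\ell^{-1}\,\mathbb E\|1_{A_\ell}Z_{\ell1}\|_P^2\le|\Delta_\ell|\sqrt{a_\ell}\,S_{k+1}.$$

These terms are conditionally independent, and the conditional mean of (2) is $Z^\circ$. By Proposition 1, the call has mean $f$ and second moment at most

$$S_k=1+17v_k+\beta_kS_{k+1}.$$

Starting from $S_r=1$ and using (4), we find that $\mathbb E[Z^{(r)}]=f$ and $\mathbb E\|Z^{(r)}\|_{P_0}^2\lesssim w$, uniformly in $r$. Almost surely $Z^{(r)}=Z$ for all large $r$. Fatou's lemma bounds the second moment of $Z$, and uniform integrability gives its mean. $\square$

### 3.6 Computational Complexity

For each scenario $\omega^j$, let $Z^j$ be the output of the procedure, and put

$$\hat Y^j(\theta)=\int_0^1Z^j(\theta,t)\,\mathrm dt,\qquad\hat\mu_M=\frac1M\sum_{j=1}^M\hat Y^j.$$

**Theorem 1** Under Assumptions 1 and 2, the metamodel $\hat\mu_M$ is unbiased. Its cost is $\lesssim\bar vM$ and its MISE is $\lesssim\bar v/M$. For $0<\epsilon\le1$, a suitable $M$ therefore attains MISE at most $\epsilon^2$ at cost $\lesssim\bar v^2\epsilon^{-2}$.

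*Proof.* Apply Proposition 2 conditionally on $\omega^j$, with $w=v(\omega^j)$, and integrate over $t$. This gives

$$\mathbb E[\hat Y^j\mid\omega^j]=Y(\cdot,\omega^j),\qquad\mathbb E\big[\|\hat Y^j\|_\nu^2\mid\omega^j\big]\lesssim v(\omega^j),$$

with conditional cost $\lesssim v(\omega^j)$. Take expectations and use independence across $j$. $\square$

Only the choice of $M$ requires a bound on $\bar v$. Because the summands are independent, identically distributed and square integrable, $\sqrt M(\hat\mu_M-\mu)$ has a Gaussian limit in $L_2(\nu)$. The average of the $Z^j$ also estimates the exceedance probabilities $\mathbb P(Y(\theta)>t)$, with the same error bound in $L_2(P_0)$.

**Corollary 1** Replace Assumption 1 by the condition that $|Y(\theta,\omega)|\le B(\omega)$ for all $\theta$, where

$$V=\mathbb E\big[v(\omega)(1+B)^2\log^2(2+B)\big]<\infty.$$

Then there is an unbiased metamodel with cost $\lesssim\bar vM$ and MISE $\lesssim V/M$. The procedure does not need to know $B$.

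*Proof.* For $\sigma=\pm1$ and $i\ge0$, put

$$Y_{\sigma i}=\min\{1,\max\{0,\,2^{-i}(\sigma Y+1)-1\}\}.$$

Then $Y=\sum_{\sigma,i}\sigma2^iY_{\sigma i}$. Each $Y_{\sigma i}$ satisfies Assumptions 1 and 2, for transformed classes and the same $v(\omega)$.

Given a scenario, estimate $Y_{\sigma i}$ with probability $(i+1)^{-2}$, independently over $\sigma$ and $i$. Multiply each estimate by $\sigma2^i(i+1)^2$, and add. The result is conditionally unbiased and costs $\lesssim v(\omega)$.

If $2^i\ge1+B$, then $Y_{\sigma i}\equiv0$. Every fit is then zero, and so is the estimate of $Y_{\sigma i}$. The conditional integrated variance is therefore

$$\lesssim v(\omega)\sum_{2^i<1+B}4^i(i+1)^2\lesssim v(\omega)(1+B)^2\log^2(2+B).$$

Since $\mathbb E[B^2]\lesssim V$, averaging over $M$ scenarios completes the proof. $\square$

## 4 Optimality

In this section the class is known, and a procedure must meet the error target for every model whose paths belong to it. Cost is the worst case over these models. The lower bounds apply to biased procedures as well as unbiased ones.

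### 4.1 An Information Inequality

Let $Y$ be zero-one valued, and let the law $\mathbb P_z$ of the scenario depend on a vector $z\in\prod_i[-\tau_i,\tau_i]$. Assume that its density is a polynomial in $z$ with bounded coefficients and is bounded away from zero. Denote the response surface by $\mu_z$. Give the coordinates of $z$ independent priors with densities $\tau_i^{-1}\cos^2(\pi z_i/(2\tau_i))$.

Consider a procedure with cost at most $n$ and MISE at most $\epsilon^2$ for every $z$. Stop it if it asks for more than $n/\epsilon^2$ runs. We allow each run to reveal additional finite-valued information about its scenario. Let $\Omega_j$ be the set of values of $\omega^j$ consistent with what has been revealed at the end. Put

$$I_i=\mathbb E\sum_j\big(\partial_i\log\mathbb P_z(\Omega_j)\big)^2,$$

where the expectation includes the prior.

**Lemma 4** Suppose that $\|\mu_z-\mu_{z'}\|_\nu^2\ge\sum_iw_i(z_i-z_i')^2$ for all $z,z'$. Then for any positive numbers $b_i$,

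$$8\epsilon^2\sum_ib_i\Big(I_i+\frac{\pi^2}{\tau_i^2}\Big)\ge\Big(\sum_i\sqrt{w_ib_i}\Big)^2.$$

*Proof.* Clip the metamodel to $[0,1]$, and return zero if the procedure is stopped. Stopping has probability at most $\epsilon^2$, so the MISE is now at most $2\epsilon^2$. Let $\hat z$ minimize $\|\mu_{\hat z}-\hat\mu\|_\nu$. The triangle inequality gives $\sum_iw_i\mathbb E(\hat z_i-z_i)^2\le8\epsilon^2$.

Fix the internal randomness of the procedure. There are then finitely many possible records of observations. A record has probability $\prod_j\mathbb P_z(\Omega_j)$, and given the record the scenarios are independent with laws $\mathbb P_z(\cdot\mid\Omega_j)$. The score for $z_i$ is $\sum_j\partial_i\log\mathbb P_z(\Omega_j)$. As runs are made, each summand evolves as a martingale starting at zero, and each run changes only one summand. The summands are therefore orthogonal.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error is at least the reciprocal of the sum of the average Fisher information and the prior's Fisher information. The latter is $\pi^2/\tau_i^2$. Averaging over the internal randomness by Jensen's inequality gives

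$$\mathbb E(\hat z_i-z_i)^2\ge(I_i+\pi^2/\tau_i^2)^{-1}.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

### 4.2 Necessity of Finite VC Dimension

**Proposition 3** Suppose that a zero-one class shatters $v$ points and that $\nu$ is uniform on them. For $\epsilon\le1/100$, attaining MISE $\epsilon^2$ costs at least $v/(160\epsilon^2)$.

*Proof.* Let $\omega\in\{0,1\}^v$ have independent coordinates with means $p_i=1/2+z_i$, and take $\tau_i=1/4$. Let the path be a member of the class that takes the values $\omega$ on the shattered set. Then $w_i=1/v$. Runs outside the shattered set are permitted.

We have

$$\partial_i\log\mathbb P_z(\Omega_j)=\frac{\mathbb E[\omega_i\mid\Omega_j]-p_i}{p_i(1-p_i)}.$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With Pinsker's inequality, this gives

$$\sum_i\big(\partial_i\log\mathbb P_z(\Omega_j)\big)^2\le\frac12\Big(\frac{16}{3}\Big)^2\log\frac1{\mathbb P_z(\Omega_j)}.$$

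Given $z$ and the internal randomness, the expectation of $\sum_j\log(1/\mathbb P_z(\Omega_j))$ is the entropy of the record. The binary outputs form a prefix code for the record, so the average entropy is at most $n\log2$. Thus $\sum_iI_i\le10n$. Lemma 4 with $b_i=1$ gives $8\epsilon^2(10n+160v)\ge v$, which implies the claim. $\square$

**Theorem 2** Let $\mathcal F$ be a class of zero-one functions.

(a) If its VC dimension is finite, then MISE $\epsilon^2$ is attainable at cost $\mathcal O(\epsilon^{-2})$, uniformly over $\nu$.

(b) If its VC dimension is infinite, then for every function $\Phi:(0,1)\to(0,\infty)$ there are a measure $\nu$ and a sequence $\epsilon_i\to0$ such that attaining MISE $\epsilon_i^2$ costs at least $\Phi(\epsilon_i)$.

*Proof.* Part (a) follows from Theorem 1. For (b), put $\epsilon_i=2^{-i}/100$ for $i\ge1$. Let $\nu_i$ be uniform on a shattered set of at least $\Phi(\epsilon_i)$ points, and let $\nu=\sum_i2^{-i}\nu_i$. MISE $\epsilon_i^2$ under $\nu$ implies MISE at most $10^{-4}$ under $\nu_i$. Apply Proposition 3. $\square$

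### 4.3 Necessity of Adaptive Designs

Call a design *fixed* if all runs are specified, possibly at random, before any output is seen. MLMC with prescribed point sets and numbers of replications is an example.

**Proposition 4** Let $\nu$ be uniform on $[0,1]$, and consider the paths $Y(\theta,\omega)=1\{\omega\le\theta\}$, which form a class of VC dimension one. For small $\epsilon$, attaining MISE $\epsilon^2$ with a fixed design costs $\gtrsim\epsilon^{-2}\log^2(1/\epsilon)$.

*Proof.* Let $\omega\in[0,1]$ have density $1+\sum_{i=1}^Dz_i\sqrt2\cos(\pi i\omega)$, with $\tau_i=1/(4D)$. The density is at least $1/2$. The response surface is the distribution function of $\omega$, so $w_i=(\pi i)^{-2}$.

Condition on the design. If scenario $j$ is run $n_j\ge1$ times, then $\Omega_j$ is one of at most $n_j+1$ prescribed intervals $J$. By Bessel's inequality, its contribution to $\sum_iI_i$ is

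$$\sum_J\frac1{\mathbb P_z(J)}\sum_i\Big(\int_J\sqrt2\cos(\pi ix)\,\mathrm dx\Big)^2\le\sum_J\frac{|J|}{\mathbb P_z(J)}\le4n_j.$$

Lemma 4 with $b_i=1$ gives $8\epsilon^2(4n+16\pi^2D^3)\ge\pi^{-2}\log^2D$. Take $D=\lceil\epsilon^{-1/2}\rceil$. $\square$

### 4.4 Dependence on the Pseudo-Dimension

Let $n^*(v,\epsilon)$ be the least cost of attaining MISE $\epsilon^2$, in the worst case over domains, measures $\nu$, and $[0,1]$-valued classes of pseudo-dimension at most $v$.

**Theorem 3** For $v\ge1$ and $0<\epsilon\le1/100$, with $L=\log(1/\epsilon)$,

$$v\min\Big\{v,\frac{L}{\log L}\Big\}\,\epsilon^{-2}\ \lesssim\ n^*(v,\epsilon)\ \lesssim\ v\min\{v,L\}\,\epsilon^{-2}.$$

The lower bound holds for zero-one output. In particular, $n^*(v,\epsilon)$ has exact order $v^2\epsilon^{-2}$ whenever $v\le L/\log L$.

The proof is in Appendix A. The second factor of $v$ arises because a path can hide features at about $v$ different scales, each requiring its own search.

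## 5 Examples

Let $\Theta\subseteq\mathbb R^d$. A *program of length $T$* is a list of $T$ instructions. Each loads a real constant or a coordinate of $\theta$, or applies one of $+,-,\times,\div,\exp$ and $1\{x>y\}$ to earlier results. Division by zero returns zero, and the last result is the output. Maxima, minima and conditional assignments can be written in this form.

**Corollary 2** For each $\Theta\subseteq\mathbb R^d$ and $\nu$, there is a single procedure with the following property. Suppose that the output lies in $[0,1]$ and that each path $Y(\cdot,\omega)$ is computed by some program of length $T(\omega)$, where $\mathbb E[T^4]<\infty$. Then the conclusions of Theorem 1 hold with

$$\bar v\lesssim\mathbb E[T^4]+\mathbb E[T]\log(2d).$$

Both the instructions and the constants may depend on $\omega$, and the procedure sees neither.

*Proof.* A zero-one class with $p$ real parameters, computed by at most $t$ arithmetic operations, comparisons and exponentials, has VC dimension at most $t^2p(p+19\log_2(9p))$ (Anthony and Bartlett, 1999, Theorem 8.14). A fixed list of instructions with variable constants therefore has pseudo-dimension $\lesssim T^4$.

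There are at most $(1+d+6T^2)^T$ lists of length $T$, and shorter programs can be padded. By Sauer's lemma, a union of $N$ classes of dimension at most $w$ has dimension $\lesssim w+\log N$. So programs of length at most $T$ form a class of pseudo-dimension at most $C(T^4+T\log(2d))$. Let $\mathcal F_v$ be the largest of these classes whose bound is at most $v$, or the empty class if there is none. Apply Theorem 1. $\square$

The inventory and Asian option models of Rosenbaum and Staum (2017) are programs of fixed length, with the random variates entering as constants. The first has bounded output. The second has an envelope $B$ with moments of all orders. By Corollary 1, both are easy, and they remain so with any fixed number of products or monitoring dates. Their Lipschitz analysis gives the bounds $\epsilon^{-2}\log^2(1/\epsilon)$ and $\epsilon^{-3}$ for these two models.

For a discontinuous example, consider the fraction of customers lost over a finite horizon in an M/M/1 queue with a finite buffer. Let the arrival and service rates range over a compact subset of $(0,\infty)^2$, and generate times by rescaling standard exponential variates. Let $N(\omega)$ be the number of arrivals at the largest arrival rate. Whether a customer is lost is decided by comparing its arrival time with earlier customers' departure times, so a path is a program of length $\mathcal O(1+N^2)$. Since $N$ is Poisson, Corollary 2 applies, although the number of random variates is unbounded.

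## 6 Future Research

The main open question is computational. Our procedure must fit members of a class and evaluate the probabilities $\rho(s)$, and both tasks can be hard. Explicit containers for structured classes, such as piecewise linear paths, might lead to a practical procedure. The fixed design of Section 2.1 needs only the fits, at the price of logarithmic factors.

It would also be useful to treat the pseudo-dimension and smoothness in one theorem, perhaps through a scale-sensitive dimension. Finally, a gap of order at most $\log L$ remains in Theorem 3 when $v>L/\log L$.

## A Proof of Theorem 3

### A.1 The Upper Bound

Let $H=\lceil2\log_2(1/\epsilon)\rceil+H_0$, where $H_0$ is a large absolute constant. Then $H\lesssim L$. If $v<H$, Theorem 1 suffices, so assume $v\ge H$. We use the notation of Section 3 with $P=P_0$ and $f\in\mathcal C_v$.

Put $a=H^{-2}$. By Lemma 1, there is an integer $J\lesssim\log H$ such that a fit to $v2^J$ points has error at most $a^2/100$, except with probability $2^{-H}$. Call this the good event. For large $H_0$ we have $J+1<H$.

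For $0\le\ell\le J$, let $g_\ell$ be a fit to $v2^\ell$ points. Construct containers from $g_J$ as in Step 2 of the procedure, with the present value of $a$. Draw independent points from $P$ and maintain a list $s$, initially empty. Append a point if it lies in $\{f\ne g_J\}\setminus A(s)$ and the list has fewer than $2v-1$ entries. Let $s_i$ be the list after $i$ draws, and put

$$\delta_i=P(\{f\ne g_J\}\setminus A(s_i)).$$

On the good event, Lemma 2 shows that the length restriction never prevents an addition. On that event $\delta_i$ is the conditional probability of an addition at draw $i+1$. Hence $\sum_i\mathbb E[\delta_i1\{\text{good}\}]\le2v$.

For $J<\ell\le H$, choose $i$ uniformly from $\{v2^{\ell-1},\dots,v2^\ell-1\}$. Let $g_\ell$ equal $g_J$ outside $A(s_i)$. Inside $A(s_i)$, if it has positive measure, use a fit to $v2^\ell$ points from $P(\cdot\mid A(s_i))$. Each $g_\ell$ requires $\lesssim v2^\ell$ runs.

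Put $e_\ell=\mathbb E\|g_\ell-f\|_P^2$. Lemma 1 gives $e_\ell\lesssim(\ell+1)2^{-\ell}$ for $\ell\le J$. For $\ell>J$,

$$e_\ell\lesssim2^{-H}+\frac1{v2^{\ell-1}}\sum_{i=v2^{\ell-1}}^{v2^\ell-1}\mathbb E[\delta_i1\{\text{good}\}]+a\ell2^{-\ell}.$$

It follows that $\sum_{J<\ell\le H}2^\ell e_\ell\lesssim1$.

Now apply ordinary MLMC. With $g_{-1}=0$ and $e_{-1}\le1$, average $g_\ell-g_{\ell-1}$ over $M_\ell$ fresh scenarios, and sum over $0\le\ell\le H$. Take

$$M_\ell=\begin{cases}\lceil\epsilon^{-2}2^{-\ell}(J+2)^2\rceil,&\ell\le J+1,\\ \lceil\epsilon^{-2}2^{-\ell}\rceil,&\ell>J+1.\end{cases}$$

The integrated squared bias is at most $e_H\lesssim2^{-H}\le\epsilon^2$. The integrated variance is at most $\sum_\ell2(e_\ell+e_{\ell-1})/M_\ell\lesssim\epsilon^2$. The cost is

$$\lesssim v\epsilon^{-2}\big((J+2)^3+H\big)+v2^H\lesssim vL\epsilon^{-2}.$$

Integrate over $t$ and rescale $\epsilon$ by a constant. $\square$

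### A.2 The Lower Bound

Let $m$ be a large integer, and let $r$ be the power of two with $m<r\le2m$. Put $R=r^m$ and $q_\ell=Rr^\ell$ for $\ell=1,\dots,m$. In the plane $\mathbb F_q^2$ over the field with $q$ elements, a *line* is a set $\{(x,y):y=\alpha x+\beta\}$. There are $q^2$ lines, each point lies on $q$ of them, and two distinct points lie on at most one.

Let $\Pi=\prod_\ell\mathbb F_{q_\ell}^2$. Given one line $\lambda_\ell$ in each plane, define the path

$$y_\lambda(\theta)=1\{\theta_\ell\in\lambda_\ell\text{ for some }\ell\},\qquad\theta\in\Pi.$$

We restrict these paths to a sparse part of $\Pi$ in order to control their VC dimension.

**Lemma 5** For all large $m$, there is a list $\Theta_0$ of $R^9$ points of $\Pi$ with the following properties.

(a) The paths $y_\lambda$ have VC dimension less than $30m$ on $\Theta_0$.

(b) Every function of the form $\sum_\ell\varphi_\ell(\theta_\ell)$ has mean square on $\Theta_0$ at least half its mean square on $\Pi$.

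*Proof.* Choose the points independently and uniformly.

For (a), fix $N=30m$ of the indices, in increasing order. Call a point *special at scale $\ell$* if its $\ell$th coordinate equals that of an earlier point or lies on a line through two distinct earlier coordinates. Reveal the coordinates one at a time. Each is special with conditional probability at most $N^2/R$. The probability that at least $10N$ coordinates are special is therefore at most

$$\binom{Nm}{10N}(N^2/R)^{10N}\le(mN^2/R)^{10N}.$$

There are at most $R^{9N}$ choices of indices, and $R\ge m^m$. With probability tending to one, every choice has fewer than $10N$ special coordinates.

Fix such a choice, and let $t_\ell$ points be special at scale $\ell$. A line at that scale contains at most two nonspecial points. The lines cut out at most $(t_\ell+1)^2$ subsets of the special points. By the arithmetic-geometric mean inequality, the number of patterns of the paths is at most

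$$\Big(\frac{eN}{2m}\Big)^{2m}\prod_\ell(t_\ell+1)^2\le(15e\cdot301)^{2m}<2^{30m}.$$

So no $N$ points are shattered.

For (b), the functions in question have an orthonormal basis on $\Pi$ consisting of at most $2R^4$ characters with values $\pm1$. Their Gram matrix $G$ on $\Theta_0$ satisfies $\mathbb E\|G-I\|_{\mathrm F}^2\le4R^8/R^9$. Hence $\|G-I\|_{\mathrm F}\le1/2$ with probability tending to one. $\square$

**The model.** Let $\Theta$ consist of $k$ disjoint copies of $\Theta_0$, with the uniform measure. A scenario consists of independent lines, one for each copy and scale. On each copy the path is the corresponding $y_\lambda$. The VC dimension is at most $30km$.

Consider one copy and scale, and write $q=q_\ell$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, which takes values $\pm1$. Give the line $(\alpha,\beta)$ the density

$$1+\sum_{s\in\mathbb F_q}\sum_{t\ne0}z_{st}\,\chi(s\alpha+t\beta),\qquad|z_{st}|\le\frac1{2q^2},$$

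with respect to the uniform law. It lies between $1/2$ and $3/2$. Each copy and scale has its own $q(q-1)$ parameters.

**Separation of response surfaces.** Summing over $\alpha$ shows that the line contains $(x,y)$ with probability

$$p_\ell(x,y)=\frac1q+\frac1q\sum_{s}\sum_{t\ne0}z_{st}\,\chi(ty)\,1\{s=tx\}.$$

The functions $\chi(ty)1\{s=tx\}$ are orthogonal, with mean zero and mean square $1/q$. So for two parameter vectors, $p_\ell-p_\ell'$ has mean zero and mean square $q^{-3}\sum_{s,t}(z_{st}-z_{st}')^2$.

Put $\psi(p)=-\log(1-p)$. On one copy, $\psi(\mu_z)=\sum_\ell\psi(p_\ell)$. For large $m$, all these probabilities are at most $1/10$, and on $[0,1/10]$ we have $1\le\psi'\le10/9$. In particular, $\psi(p_\ell)-\psi(p_\ell')$ differs pointwise from $p_\ell-p_\ell'$ by at most $|p_\ell-p_\ell'|/9$. Its standard deviation on $\Pi$ is thus at least $(8/9)\|p_\ell-p_\ell'\|$. By Lemma 5(b) and independence of the coordinates on $\Pi$,

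$$\|\mu_z-\mu_{z'}\|_{\Theta_0}^2\ge\Big(\frac9{10}\Big)^2\cdot\frac12\cdot\Big(\frac89\Big)^2\sum_\ell\|p_\ell-p_\ell'\|^2\ge\frac14\sum_\ell\|p_\ell-p_\ell'\|^2.$$

Lemma 4 therefore applies with $w_i=1/(4kq_\ell^3)$ for each parameter at scale $\ell$. We take $b_i=1/q_\ell$.

**Information from one scenario.** Let each run reveal, for every $\ell$, whether $\theta_\ell\in\lambda_\ell$. Fix $z$, a scenario and a copy, and let $N$ be the number of runs made on that scenario and copy. Let $\Lambda_\ell$ be the set of lines at scale $\ell$ that are consistent with the answers. Given the answers, the lines remain independent, each conditioned to lie in its set $\Lambda_\ell$.

If $N=0$, the corresponding scores vanish. Otherwise Bessel's inequality shows that the squared scores for the parameters at scale $\ell$ sum to at most $4q_\ell^2/|\Lambda_\ell|$. We claim that

$$\mathbb E\Big[1\{N\ge1\}\sum_\ell\frac{q_\ell}{|\Lambda_\ell|}\Big]\le42\,\mathbb E[N]. \tag{5}$$

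Number these runs $1,\dots,N$. Call run $t$ a *hit* at scale $\ell$ if $t\le q_\ell/2$ and its $\ell$th coordinate is a point of $\lambda_\ell$ not visited before. Through the first $q_\ell/2$ runs, at least $q_\ell^2/2$ lines remain consistent if there has been no hit. At least $q_\ell/2$ remain if there has been exactly one. A new point lies on at most $q_\ell$ consistent lines in the first case and at most one in the second. The density varies by a factor of at most three. So, until the second hit, each run is a hit with conditional probability at most $6/q_\ell$. In particular,

$$\mathbb P(\text{a hit at }\ell)\le6\,\mathbb E[N]/q_\ell. \tag{6}$$

Call scale $\ell$ *pending* at run $t\le q_\ell/2$ if exactly one hit at $\ell$ preceded that run. Let $T_\ell$ be the number of runs at which it is pending. Then

$$\mathbb P(\text{two hits at }\ell)\le6\,\mathbb E[T_\ell]/q_\ell.$$

At any run, the number of pending scales is at most one plus the number of pending pairs. A pair $\ell<\ell'$ is pending for at most $q_\ell/2$ runs, and only if there is a hit at $\ell'$. By (6),

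$$\sum_\ell\mathbb E[T_\ell]\le\Big(1+3\sum_{\ell<\ell'}\frac{q_\ell}{q_{\ell'}}\Big)\mathbb E[N]\le\Big(1+\frac{3m}{r-1}\Big)\mathbb E[N]\le4\,\mathbb E[N].$$

The counts of consistent lines also give

$$\frac{q_\ell}{|\Lambda_\ell|}\le q_\ell1\{N>q_\ell/2\}+q_\ell1\{\text{two hits at }\ell\}+2\cdot1\{\text{a hit at }\ell\}+\frac2{q_\ell}.$$

Multiply by $1\{N\ge1\}$, sum over $\ell$ and take expectations. The $q_\ell$ grow geometrically and $\sum_\ell1/q_\ell\le1$. The four terms therefore contribute at most $4$, $24$, $12$ and $2$ times $\mathbb E[N]$. This proves (5).

**Conclusion.** Summing (5) over scenarios and copies gives $\sum_ib_iI_i\le168n$. Also,

$$\sum_i\frac{b_i\pi^2}{\tau_i^2}\le80kR^{10},\qquad\Big(\sum_i\sqrt{w_ib_i}\Big)^2\ge\frac{km^2}{16}.$$

Lemma 4 yields

$$168\,n\ge\frac{km^2}{128\epsilon^2}-80kR^{10}. \tag{7}$$

Take

$$m=\Big\lfloor\min\Big\{\frac v{30},\frac L{5\log L}\Big\}\Big\rfloor.$$

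If $m$ is below a sufficiently large absolute constant, then $\min\{v,L/\log L\}$ is bounded, and Proposition 3 gives the result. Otherwise put $k=\lfloor v/(30m)\rfloor\ge v/(60m)$. The VC dimension is at most $v$, and $R^{10}\le(2m)^{10m}\le\epsilon^{-2}$. Equation (7) then gives $n\gtrsim km^2\epsilon^{-2}\gtrsim vm\epsilon^{-2}$. $\square$

## B Relation to Previous Research

### B.1 Metamodeling and Parametric Integration

Heinrich and Sindambiwe (1999) and Heinrich (2001) developed MLMC for parametric integration under smoothness assumptions. Rosenbaum and Staum (2017) supplied the metamodeling formulation used here. Later work includes uniform approximation of parametric expectations on an interval (Krumscheid and Nobile, 2018) and variance function metamodeling (Zhang and Chen, 2025). Heinrich (2023a,b) showed that adaptive randomized algorithms can improve the rate of parametric integration for certain $L_p$ and Sobolev classes and error norms. These analyses do not exploit a combinatorial dimension of the paths. We know of no earlier theorem that gives the rate $\epsilon^{-2}$ in every dimension for general classes of discontinuous paths.

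There is also a literature on MLMC for discontinuous functionals, including Haji-Ali et al. (2021) and the survey by Giles (2023). Its main concern is a discontinuous function of a quantity that is itself computed with numerical error. In our problem each run is exact, and the difficulty is to cover the parameter domain.

Nguyen et al. (2026) use VC bounds for programs to analyze nonsmooth sample average approximations. A sample average approximation treats each sampled path as available at every $\theta$. Here every evaluation is charged, and knowing the class does not reveal the path. The relevant class is indexed by scenarios, whereas theirs is indexed by parameters.

### B.2 Sources of the Techniques

Equation (1) is the debiasing form of McLeish (2011) and Rhee and Glynn (2015). Estimating a reciprocal probability by a geometric waiting time, as in Lemma 3, is a standard device; see Haldane (1945) and Neu and Bartók (2013). We use it to make the weights respond to the unknown error of the current approximation.

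Lemma 2 is closest to work on prediction with abstention. Hanneke (2012) and Goel et al. (2023) measure progress by probabilities of shattering random points. Blanchard et al. (2026) refine this approach to obtain $\mathcal O(v\log(1/a))$ mistakes with abstention probability $\mathcal O(a)$, for any VC class and a known distribution. Lemma 2 is a one-sided variant for sets of small measure, for which the logarithm disappears. Its counting step is the classical double-sampling argument, as used by Blumer et al. (1989). The word "container" comes from Balogh et al. (2015) and Saxton and Thomason (2015).

The van Trees inequality is standard. Bounding Fisher information by the number of bits observed, as in Propositions 3 and 4, follows the approach of Barnes et al. (2020).
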